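# Happy with Either: The Computational Price of Either/Or Trust in Key Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal and Thakkar show that a security goal has a unique weakest trust once either/or assumptions are admitted. Their model is symbolic, and there a disjunction suffices whenever each disjunct does. We determine how far this survives real encryption, for secrecy in acyclic key-distribution protocols whose key holders answer decryption challenges. The adversary chooses during the run which keys to compromise.

With any chosen-ciphertext secure (IND-CCA) public-key scheme, the weakest trust $W$ remains sufficient, at a security loss proportional to its number of disjuncts $|W|$. We show that this loss is real. Assuming the decisional linear assumption in bilinear groups and subexponential hardness of discrete logarithms, we construct an IND-CCA scheme and a polynomial-size protocol in which every disjunct of $W$ protects the secret, yet an adversary that respects $W$ recovers it with probability 1. The scheme is stateless and uses no trusted setup, obfuscation, or idealised oracle.

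Under the same assumptions, the exponent of $|W|$ cannot be lowered, and there is an exact criterion in the non-uniform model. A weakest trust is sound for all such protocols and all IND-CCA schemes if and only if no efficient sampler can choose one of its disjuncts unpredictably.

## 1 Introduction

> *How happy could I be with either,*
> *Were t'other dear charmer away!*
>
> John Gay, *The Beggar's Opera*, Act 2

Macheath could manage with Polly, and he could manage with Lucy. His trouble comes from leaving the choice open. A protocol can have the same trouble. It may be secure under each of many assumptions, and insecure when all we know is that one of them will turn out to hold.

Mittal and Thakkar [1], answering a question of Rowe, Guttman, and Liskov [2], compute the least that a protocol must assume to meet a goal. The answer is a family $W$ of minimal sufficient sets of assumptions, read as "one of these holds". It is the unique weakest trust because of the rule

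$$M \Vdash \chi \iff T \Vdash \chi \ \text{ for every } T\in M. \tag{1}$$

That is, an either/or trust $M$ achieves a goal $\chi$ exactly when all its disjuncts do. Their results are symbolic, and they make no claim about computational security.

A designer who acts on $W$ needs such a claim, and (1) is the step in doubt. A promise such as "at most a third of the keys will leak" lets the adversary decide which keys after watching the protocol.

**The answer.** For the key-distribution protocols of Section 3, rule (1) costs a factor $|W|$, by a union bound. Under standard assumptions, this factor is necessary up to polynomial terms. The failure is an attack on an encryption scheme that we prove secure, so no better reduction can remove it. It occurs even when the protocol has only $n$ minimal attacks, each with two stopping assumptions.

**Why the disjunction fails.** We arrange the keys in a pyramid. The decryption algorithm lets their holders run a joint computation, with the adversary carrying the messages. The holders toss coins to select a disjunct, and they ask to see the keys that this disjunct leaves unprotected. If they are shown those keys, they release the top of the pyramid. An adversary bound only by the disjunction can comply.

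The difficulty is to keep such a scheme IND-CCA secure. In that game one key is honest, and the adversary invents the rest of the pyramid. We show that the honest key can affect the outcome for at most one result of the toss.

**What is borrowed.** Hofheinz and Rupp [11] hid a cut-and-choose test in a decryption algorithm. Kamath et al. [9, 10] used pebbling to prove lower bounds on reductions. Our pyramid lemma adapts Cook's blocked-path argument [14]. Section 9 names the sources of the remaining tools. The new parts are the counterexample without setup, the optimal loss, and the criterion.

**Contributions.** All results concern the protocols of Section 3. The negative results use assumptions C1–C5 of Section 6.

1. *A counterexample* (Theorem 6.1, Corollary 7.1). Rule (1) fails computationally for an IND-CCA scheme without setup.
2. *An optimal loss* (Proposition 4.1, Corollary 7.2). The factor $|W|$ cannot be replaced by $|W|^{1-\gamma}$ for any $\gamma>0$.
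3. *A criterion* (Theorem 7.3). We characterise the weakest trusts that are sound whatever polynomial-size protocol and IND-CCA scheme realise them.

## 2 An Example: Two Protocols with One Weakest Trust

Take $n$ pairs of long-term keys and a secret $s$. In the *flat protocol*, a dealer publishes $n$ ciphertexts. The $i$-th encrypts $s$ first under one key of pair $i$ and then under the other. This is the nesting in the two-key example of [1].

The adversary learns $s$ symbolically exactly when it holds a whole pair. Thus there are $n$ minimal attacks, and the weakest trust says that each pair has an uncompromised key. It has $2^n$ disjuncts. This is the "disjoint pairs" family of [1].

The *pyramid protocol* of Section 5 enforces the same policy indirectly. One key from each pair encodes a string of $n$ bits. The dealer's ciphertexts let the holder of these keys take exclusive-ors of neighbouring bits, row by row, obtaining one of two keys for each result. The secret is encrypted under both keys for the last bit. Obtaining both again requires a whole pair.

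With $n$ equal to the security parameter, the protocols compare as follows.

| Protocol | Minimal attacks | Disjuncts | Under one disjunct | Under the disjunction |
|---|---|---|---|---|
| flat | the $n$ pairs | $2^n$ | secure | secure |
| pyramid | the $n$ pairs | $2^n$ | secure | broken |

Here "secure" holds for every IND-CCA scheme, and "broken" holds for the scheme of Section 6. The method of [1] gives the same output on both rows.

## 3 Background: Protocols, Trusts, and Games

### 3.1 Key Distribution

We use the strand-space model [3] as presented in [1]. A run is a finite, causally ordered set of transmissions and receptions. The adversary can create atoms, copy, pair, separate, and encrypt or decrypt with keys it holds. The assumption $\mathrm{Non}(a)$ says that $a$ originates nowhere, and $\mathrm{Unq}(a)$ says that it originates once.

**Definition 3.1 (Key-distribution protocol).** There are finitely many distinct key pairs $(pk_v,sk_v)$, a subset $L$ of *long-term* keys, and a secret $s$. A *rule* has at most two keys as *premises*, and a key or $s$ as its *target*. The targets are exactly $s$ and the keys outside $L$. The graph from premises to targets is acyclic.

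The term of a rule starts as its target, $sk_v$ or $s$. For each premise $u$ in turn, the current term $g$ is replaced by $\{\!|\mathsf{key},g|\!\}_{pk_u}$. A *dealer* sends the tuple of these terms. Each key $v$ also has a *responder*, which proves possession of the key on any text $N$:

$$\langle\, -\{\!|\mathsf{chal},N|\!\}_{pk_v},\ +N \,\rangle .$$

The tags $\mathsf{key}$ and $\mathsf{chal}$ are distinct.

The situation consists of a dealer run and $\mathrm{Unq}$ of every target. The goal is secrecy of $s$. The candidate assumptions are $\mathrm{Non}(sk_v)$ for $v\in L$, so a *trust* is a subset of $L$. The *weakest trust* $W$ is the family of minimal sufficient trusts. We consider only protocols with $W\ne\emptyset$.

Write $\mathrm{cl}(S)$ for the least superset of $S$ that contains the target of every rule whose premises it contains.

**Lemma 3.2 (Sufficiency is closure).** *A trust $T$ suffices if and only if $s\notin\mathrm{cl}(L\setminus T)$.*

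*Proof.* The adversary can follow the rules, and the tags prevent it from doing more. Put $C=\mathrm{cl}(L\setminus T)$. If $s\in C$, the adversary creates the private keys in $L\setminus T$ and decrypts until it has $s$.

Otherwise, call $s$ and the $sk_v$ with $v\notin C$ *protected*. Call a term *safe* if each occurrence of a protected atom as a subterm lies inside some $\{\!|\mathsf{key},g|\!\}_{pk_u}$ with $u\notin C$. In a run satisfying the situation and $T$, a causally first unsafe term would be a transmission. We exclude each possible source.

- The dealer's message is safe, because a rule with a protected target has a premise outside $C$.
- Creating a protected atom violates $\mathrm{Non}$ or $\mathrm{Unq}$.
- Copying, pairing, separating, and encrypting preserve safety.
- Removing a layer under $pk_u$ with $u\notin C$ requires the adversary to receive the unsafe term $sk_u$.
- A responder removes only layers tagged $\mathsf{chal}$.

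Hence every term is safe, and $s$ is never received in the clear. ∎

A two-premise rule is an AND gate, and two one-premise rules form an OR gate. Thus every compromise policy given by a monotone circuit arises in this way.

### 3.2 The Computational Game

Let $\lambda$ be the security parameter. Protocols have polynomial size. Algorithms and adversaries are polynomial-size circuit families unless stated otherwise.

An *encryption scheme* is a perfectly correct public-key scheme for bit strings. Its key lengths depend only on $\lambda$, and its ciphertext lengths only on $\lambda$ and the plaintext length.

In the IND-CCA game, the adversary receives a public key and an encryption of one of two equal-length messages that it chose. It may have any other ciphertext decrypted. Its advantage is the absolute difference between its probabilities of outputting 1 in the two cases. Let $\varepsilon(t)$ be the largest advantage at size $t$. The scheme is *IND-CCA* if $\varepsilon(t)$ is negligible for every polynomial $t$.

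**Definition 3.3 (Security under an either/or trust).** Generate independent key pairs and a uniform $s\in\{0,1\}^\lambda$. Give the adversary the public keys and the dealer's message. It may then, in any order:

- send a ciphertext to a responder, which returns $N$ if the plaintext is $(\mathsf{chal},N)$ and refuses otherwise;
- compromise a long-term key $v$ and receive $sk_v$.

The adversary *wins under* a family $M$ of trusts if it outputs $s$ and some $T\in M$ contains no compromised key. The protocol is *secure under* $M$ if every adversary wins with negligible probability.

## 4 When Either/Or Trust Is Sound

A single trust is sound by the usual argument of Abadi and Rogaway [4]. A union bound extends this to disjunctions. Below, $t'$ is a bound on the size needed to run the adversary and the game together.

**Proposition 4.1 (Loss at most $|W|$).** *In a protocol with $R$ rules, an adversary wins under a single sufficient trust with probability at most $2R\,\varepsilon(t')+2^{-\lambda}$. It wins under $W$ with probability at most*

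$$|W|\,\bigl(2R\,\varepsilon(t')+2^{-\lambda}\bigr).$$

*Proof.* We erase the protected plaintexts in dependency order. Fix a sufficient $T$, and end the game as lost if a key of $T$ is compromised. Take the keys $v\notin\mathrm{cl}(L\setminus T)$ in topological order. Replace the plaintext of each dealer layer under $pk_v$, one at a time, by $(\mathsf{key},0\cdots0)$ of the same length.

At the turn of $v$, every rule with target $v$ has already been erased, since it has an earlier premise outside the closure. So only the responder uses $sk_v$, and a decryption oracle simulates the responder. A query equal to the challenge ciphertext is refused, because both candidate plaintexts have the tag $\mathsf{key}$.

Each of the at most $2R$ replacements therefore changes the winning probability by at most $\varepsilon(t')$. Afterwards the view is independent of $s$. Finally, a win under $W$ is a win under one of its members. ∎

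Some protocols do much better.

**Proposition 4.2 (The flat protocol).** *An adversary wins against the flat protocol under its weakest trust with probability at most $2n\,\varepsilon(t')+2^{-\lambda}$.*

*Proof.* Replace $s$ by $0^\lambda$ in one ciphertext at a time. At step $i$, split the winning event in two. Either the first key of pair $i$ stays uncompromised, or it is compromised and the second is not. Place the challenge key at the uncompromised position and simulate its responder as above. The probability of each event changes by at most $\varepsilon(t')$. ∎

The union bound counts disjuncts that no adversary may be able to find. The next definition discounts them.

**Definition 4.3 (Diffuse trust).** A family $(W_\lambda)$ is *diffuse* if there are polynomial-size randomised circuits $\mu_\lambda$, always outputting members of $W_\lambda$, such that $\max_T\Pr[\mu_\lambda=T]$ is negligible along an infinite set of $\lambda$.

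**Proposition 4.4.** *If a protocol's weakest trust is not diffuse, the protocol is secure under it with every IND-CCA scheme.*

*Proof.* A successful adversary yields a sampler. Suppose it wins with probability at least $1/p(\lambda)$ infinitely often, for a polynomial $p$. Let $\mu_\lambda$ run $\lambda p$ independent games. From the first game won, it takes the uncompromised keys and greedily shrinks them to a member of $W_\lambda$, using Lemma 3.2. If no game is won, it outputs a fixed member.

When $T$ comes from a won game, that game was won under $\{T\}$. For the same infinitely many $\lambda$, Proposition 4.1 gives

$$\max_T\Pr[\mu_\lambda=T]\le e^{-\lambda}+\lambda p\,\bigl(2R\,\varepsilon(t')+2^{-\lambda}\bigr),$$

which is negligible. ∎

The next two sections prepare the converse.

## 5 The Pyramid

### 5.1 Keys and Rules

Let $n\ge2$, and consider the integer intervals $I=[i,j]\subseteq[1,n]$. Each has two keys, $(I,0)$ and $(I,1)$. The keys of singleton intervals are the *base keys*.

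If $i<j$, the *children* of $I$ are $I^-=[i,j-1]$ and $I^+=[i+1,j]$. Such an interval has four further keys $(I,a,b)$ and the following *pyramid rules*, for all bits $a,b,c$:

$$
\begin{aligned}
\text{left:}\quad &(I^-,a)\ \to\ (I,a,b),\\
\text{right:}\quad &(I^+,b)\ \to\ (I,a,b),\\
\text{merge:}\quad &(I,0,c),\ (I,1,1\oplus c)\ \to\ (I,c).
\end{aligned}
$$

The *pyramid* consists of these $5n(n-1)$ rules and a final rule $([1,n],0),([1,n],1)\to s$. In the *pyramid protocol*, the base keys are the long-term keys.

For $x\in\{0,1\}^n$, put $x_{[i,i]}=x_i$ and $x_I=x_{I^-}\oplus x_{I^+}$. Induction on length shows that, for either endpoint $j$ of $I$,

$$x_I=x_j\oplus(\text{a function of the other bits indexed by } I). \tag{2}$$

Say that $x$ *hides* the keys $(I,x_I)$ and $(I,x_{I^-},x_{I^+})$. All other keys are *open* under $x$. A rule is open if all its premises are.

**Lemma 5.1 (What can be derived).** *The keys derivable from the open base keys of $x$ are exactly its open keys. A set of base keys derives $s$ if and only if it contains both keys of some singleton.*

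*Proof.* The rules evaluate the exclusive-ors. The key $(I,a,b)$ is open exactly when $(I^-,a)$ or $(I^+,b)$ is. The key $(I,c)$ is open exactly when both premises of its merge rule are. This proves the first claim by induction.

A set containing no pair lies among the open base keys of some $x$. It cannot derive the hidden key of $[1,n]$, so it cannot derive $s$. Conversely, both keys of a child of $I$ give all four keys $(I,a,b)$, and hence both keys of $I$. Repeating this reaches $s$. ∎

Thus the pyramid protocol has the weakest trust stated in Section 2.

### 5.2 When One Key Matters

Let $P$ be a set of pyramid rules, thought of as faulty. It *blocks*:

- the edge from $I^-$ to $I$, if it contains a left rule at $I$;
- the edge from $I^+$ to $I$, if it contains a right rule at $I$;
- the interval $I$, if it contains a merge rule at $I$.

A *clear path* is a chain $I_1\subset\dots\subset I_n=[1,n]$ of intervals with $|I_\ell|=\ell$ that uses no blocked edge or interval. Say that $x$ *passes* $P$ if no rule of $P$ is open under $x$.

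Each block prescribes one bit for every passing $x$. The displayed left, right, and merge rules fail to be open only when $x_{I^-}=a$, $x_{I^+}=b$, and $x_I=c$, respectively.

**Lemma 5.2 (One string).** *Let $v$ be a key, and let $P$ contain every pyramid rule with target $v$. Let $P'$ be $P$ together with every pyramid rule that has $v$ as a premise. If $P$ leaves a clear path and $P'$ does not, then at most one $x$ hides $v$ and passes $P'$.*

*Proof.* Only a base key can close the last path, and the blocks on the side paths then determine $x$. Fix a path $I_1,\dots,I_n$ that is clear for $P$.

*The key is a base key.* Suppose $v=(I,c)$ with $|I|>1$. Then $P$ blocks $I$, and the added rules block only edges leaving $I$. Suppose instead $v=(I,a,b)$. Then $P$ blocks both edges entering $I$, and the added rule blocks only $I$. In either case the path avoids $I$ and stays clear for $P'$, a contradiction.

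So $v=([r,r],c)$, and the added rules block only edges leaving $[r,r]$. Hence $I_1=[r,r]$, and the path is clear for $P'$ from $I_2$ onwards.

*The string is determined.* Let $x$ hide $v$ and pass $P'$. Then $x_r=c$. Suppose the bits indexed by $I_{\ell-1}$ are determined. By symmetry, let $I_\ell=[i,j]$ and $I_{\ell-1}=[i,j-1]$. The path

$$[j,j],\ [j-1,j],\ \dots,\ [i,j],\ I_{\ell+1},\ \dots,\ I_n$$

is blocked by $P'$, necessarily before the interval $[i,j]$. The block prescribes $x_{[i',j]}$ for some $i<i'\le j$. All indices of $[i',j]$ other than $j$ lie in $I_{\ell-1}$, so (2) determines $x_j$. Induction on $\ell$ finishes the proof. ∎

## 6 An Encryption Scheme That Breaks the Disjunction

### 6.1 Assumptions and Statement

We use the following primitives.

- **C1.** An IND-CCA scheme $(\mathrm{Gen}_0,\mathrm{Enc}_0,\mathrm{Dec}_0)$.
- **C2.** A non-interactive bit commitment $\mathrm{Com}$, perfectly binding and computationally hiding, using $\kappa\ge\lambda$ coins. Strings are committed bit by bit.
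- **C3.** Non-interactive witness-indistinguishable proofs for NP, without setup, with perfect completeness and soundness.
- **C4.** Perfectly correct multiparty computation of any deterministic polynomial-size function, private against semi-honest coalitions of all parties but one. We use the following consequence. If changing one party's input leaves the output unchanged, then the other parties' random tapes and all messages are jointly indistinguishable in the two honest executions.
- **C5.** An efficient function $f$, with an efficiently recognisable range, that circuits of size $2^{2\kappa}$ invert on a random input with only negligible probability.

C1–C4 follow from the decisional linear assumption in bilinear groups with verifiable parameters [15, 16, 17]. C5 follows from subexponential hardness of discrete logarithms, by taking a large enough group of prime order. They imply a pseudorandom function $F$ and a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.

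**Theorem 6.1 (The scheme).** *Assume C1–C5. Let $n\ge2$ be polynomially bounded. Let $\mu$ be a polynomial-size sampler on $\{0,1\}^n$ that gives each string probability at most $\delta$. There is a stateless encryption scheme $\Sigma_\mu$, without setup, such that:*

1. *Every polynomial-size IND-CCA adversary making at most $q$ decryption queries has advantage at most $2q^2\delta+\mathrm{negl}(\lambda)$.*
2. *In any protocol containing the pyramid, a polynomial-size adversary can obtain from the responders a string $x$ in the support of $\mu$. Given the private keys of the $n$ open base keys of $x$, it then recovers $s$ with probability 1.*

### 6.2 Construction

**Keys and ciphertexts.** Generate a public key $e$ and private key $d$ with $\mathrm{Gen}_0$. Choose a random *token* $\theta$, put $y=f(\theta)$, and choose a key $k$ for $F$. Set

$$pk=(e,y),\qquad sk=(d,\theta,y,k).$$

A message $g$ is encrypted as $0\|\mathrm{Enc}_0(e,g)$, and ciphertexts beginning with 0 are decrypted with $d$.

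A ciphertext $1\|r$ is a *request*. It decrypts to $(\mathsf{chal},\text{the answer to } r)$, or is refused. There are two kinds. A *surrender request* presents a preimage of $y$, and its answer is $d$. A *dialogue request* asks for one message of the computation below.

**The function computed.** Number the keys of the pyramid $1,\dots,m$, with premises before targets, and regard each as a party. A *dossier* $\Delta$ lists a value $y_u$ for each party and a ciphertext $c_\rho$, of the proper length, for each pyramid rule. Party $u$ has an input $d_u$, either a string to be used as a key for $\mathrm{Dec}_0$ or the symbol $\bot$.

A rule $\rho$ with target $w$ is *intact* if none of its premises has input $\bot$, and removing the layers of $c_\rho$ with their inputs yields a private key whose token is a preimage of $y_w$. Otherwise it is *faulty*.

If the faulty rules leave a clear path, $\Phi_\Delta(d_1,\dots,d_m)$ is the pair of tokens obtained from the two merge rules at $[1,n]$. Otherwise it is $\bot$.

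**The dialogue.** The parties speak in a fixed order, in three phases.

*Phase 1.* For $u=1,\dots,m$, party $u$ chooses a key $z_u$ for $F$ and a seed $\zeta_u$. It sends

$$C_u=\mathrm{Com}(d_u,z_u),\qquad \xi_u=G(\zeta_u),\qquad K_{uw}=\mathrm{Com}(0\cdots0)\quad(w>u),$$

where the zero string has the length of a token. Let $h$ consist of $\Delta$ and all these messages.

*Phase 2.* Party $u$ parses $F_{z_u}(h)$ as $(\alpha_u,\beta_{u1},\dots,\beta_{um})$ and sends everything except $\beta_{uu}$. Put

$$\alpha=\bigoplus_u\alpha_u,\qquad x=\mu(\alpha),\qquad \omega_w=\bigoplus_u\beta_{uw},$$

where $\alpha$ serves as the coins of $\mu$.

*Phase 3.* The parties compute $\Phi_\Delta$ by C4, with party $w$ using the random tape $\omega_w$. The last message announces the output.

A message of $u$ in Phase 2 or 3 is *correct* if $C_u$ opens to a pair $(d_u,z_u)$ for which these instructions produce it from the preceding messages.

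**The attached proofs.** For $u\ne w$, define the NP statement

$$
\mathrm{Esc}(u,w)=
\begin{cases}
K_{uw}\text{ commits to a preimage of }y_w, & u<w,\\
\xi_w\text{ is in the range of }G, & u>w.
\end{cases}
$$

Party $u$ *certifies* a claim to $w$ by proving "the claim holds or $\mathrm{Esc}(u,w)$" with C3. In Phase 1, it certifies to each $w>u$ that $\xi_u$ is in the range of $G$. Afterwards, it certifies to each $w\ne u$ that each of its messages is correct. It always uses the witness for the claim itself. Proofs accompany messages and are not counted as part of them.

**Answering a dialogue request.** A request contains $\Delta$, a position $v$, a prefix of the dialogue after which $v$ speaks, the accompanying proofs, and possibly openings of commitments. Its *session* consists of $\Delta$ and the Phase 1 messages of parties $1,\dots,v-1$. The holder of $sk$ plays $v$ with input $d$, and refuses if any check fails.

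1. Check that $y_v=y$, that every $y_u$ is in the range of $f$, and that the Phase 1 proofs addressed to $v$ verify. Derive the coins of $v$'s Phase 1 message as $F_k(0,\text{session})$.
2. Check the remaining proofs addressed to $v$. Check that the messages attributed to $v$ are those it would have sent.
3. If the next message belongs to Phase 3, check that $x$ hides $v$. Check also that the request opens $C_u$ for every open key $u$, to inputs under which every open rule is intact.
4. Return the next message and its proofs, using the proof coins $F_k(1,\text{request})$.

The length of $sk$ does not depend on the size of a dossier. All these algorithms therefore have polynomial size.

### 6.3 The Attack

*Proof of Theorem 6.1(2).* The adversary relays an honest dialogue. It forms $\Delta$ from the public keys and the dealer's ciphertexts, and runs Phases 1 and 2 through the responders. This gives $x$.

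From the open base keys it derives every open private key, by Lemma 5.1. These contain the keys $k$, so it can recompute the openings of their commitments. Every rule is intact, so every hidden party accepts check 3.

The adversary runs Phase 3, asking the responders for the hidden parties' messages and computing the open parties' messages and proofs itself. No rule is faulty, so the output contains the tokens of both keys of $[1,n]$. Two surrender requests give their decryption keys, and the final rule gives $s$. ∎

### 6.4 The Scheme Is Secure

*Proof of Theorem 6.1(1).* We replace the honest input by $\bot$, one session at a time. The proofs bind the other parties to their commitments, so Lemma 5.2 limits the effect of each replacement.

Fix the challenge bit. We compare probabilities that the adversary outputs 1. Security holds against non-uniform circuits, so the negligible bounds below are uniform over hybrid indices and over the values we fix as advice.

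*Step 1: the token stays secret.* Refuse all surrender requests. By C5, this makes a negligible difference. Then replace $F_k$ by a random function, sampled as needed.

Order the sessions by their first appearance in a request that passes check 1. There are at most $q$. Let $H_\ell$ be the game in which the first $\ell$ sessions use input $\bot$ and the rest use $d$. In $H_q$, the key $d$ is used only on ciphertexts beginning with 0. The adversary's advantage there is negligible by C1.

A request with $y_v=y$ *exposes the token* if either:

- some $K_{uv}$ in it commits to a preimage of $y$; or
- the inputs committed by parties before $v$ make a rule with target $v$ intact.

Here a commitment with no opening counts as input $\bot$. Recall that all premises of a rule with target $v$ precede $v$.

Each $H_\ell$ can be run knowing $y$ but not $\theta$. A circuit of size $2^\kappa\,\mathrm{poly}(\lambda)$ can run it, open every commitment by exhaustive search, and recover a preimage from any exposing request. By C5, exposure has negligible probability in every $H_\ell$.

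It remains to show that $H_{\ell-1}$ and $H_\ell$ differ by at most $q\delta+\mathrm{negl}(\lambda)$. Let $v$ be the position in session $\ell$. All further changes concern this session alone.

*Step 2: earlier parties are bound.* Modify both games in two ways.

- When the session first appears, stop if some $\xi_u$ with $u<v$ is outside the range of $G$, or if a rule with target $v$ is intact.
- Refuse any request containing an incorrect Phase 2 or 3 message from a party $u<v$.

By perfect soundness, these changes affect only requests that expose the token. They therefore alter each game negligibly.

The two games agree until the session first appears. Fix their state at that moment, before the session's coins are drawn, and suppose they do not stop. Supply as advice:

- this state, including $d$ and the adversary's state;
- the contents of $C_u$, where they exist, and a seed for $\xi_u$, for each $u<v$;
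- a preimage of $y_w$ for each $w>v$, which exists by check 1.

With this advice, the rest of either game runs in polynomial size, including the new refusals.

*Step 3: later parties are bound, and $v$ is freed.* Make five changes to each game, in order.

1. Let each $K_{vw}$ commit to the advised preimage of $y_w$. Its opening is unused, so hiding applies.
2. Produce all of $v$'s proofs from the witnesses for $\mathrm{Esc}(v,w)$. These are now available for every $w$, so witness indistinguishability applies.
3. Choose $\xi_v$ uniformly. Its seed is no longer used, so the security of $G$ applies.
4. Let $C_v$ commit to zeros, while $v$ continues to compute with its input and $z_v$. The opening is no longer used, so hiding applies.
5. Replace $F_{z_v}$ by a random function. The key $z_v$ has no other remaining use.

Each change makes a negligible difference. Except with probability $2^{-\lambda}$, the string $\xi_v$ is outside the range of $G$, and we assume that it is. Then $\mathrm{Esc}(u,v)$ is false for all $u>v$. By perfect soundness and Step 2, every Phase 2 or 3 message of another party in an accepted request is correct.

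The games now differ only in whether $v$ uses $d$ or $\bot$ in Phase 3.

*Step 4: the input is switched.* The adversary may complete Phase 1 of this session in at most $q$ ways $h$. Switch the input for one completion at a time. Fix the state just before the random function is first evaluated at that completion, and add the contents of the later parties' commitments $C_u$ to the advice.

If some $C_u$ with $u\ne v$ has no opening, no accepted request completes Phase 2, and the input is never used. Otherwise, all other parties' inputs and coin contributions are fixed, and $v$'s contributions are fresh and uniform. Hence $\alpha,\omega_1,\dots,\omega_m$ are independent and uniform. For either input of $v$, they determine a single transcript. By induction on messages, every accepted request for $h$ contains a prefix of that transcript.

Let $P$ and $P'$ be the sets of faulty rules when $v$ has input $d$ and $\bot$, respectively. Both are fixed before $x$ is drawn. By Step 2, $P$ contains every rule with target $v$. The set $P'$ adds the rules with premise $v$.

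Party $v$ sends a Phase 3 message only after check 3. That check and perfect binding imply that $x$ hides $v$ and passes $P'$. There are two cases.

*Case A: $P$ leaves a clear path and $P'$ does not.* By Lemma 5.2, check 3 can succeed for at most one $x$. Except with probability $\delta$, the input of $v$ has no effect on the adversary's view.

*Case B: both leave a clear path, or neither does.* Then $\Phi_\Delta$ has the same value for both inputs. If neither leaves a clear path, the value is $\bot$. If both do, the merge rules at $[1,n]$ are intact under input $\bot$, so $v$ is not among their premises and their tokens do not depend on its input.

By C4, the tapes $(\omega_u)_{u\ne v}$ and the Phase 3 messages are indistinguishable for the two inputs. These values, an independent $\alpha$, and the advice determine $v$'s Phase 2 message and hence the whole transcript. The proofs of $v$ need only the witnesses for $\mathrm{Esc}$. Thus the rest of the game can be simulated from them, and the switch makes a negligible difference.

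There are at most $q$ sessions, with at most $q$ completions each. Summing over these and over the two challenge bits gives $2q^2\delta+\mathrm{negl}(\lambda)$. ∎

## 7 What Follows for Weakest Trusts

### 7.1 Each Disjunct Suffices, and the Disjunction Does Not

**Corollary 7.1 (Failure of rule (1)).** *Assume C1–C5. There is an IND-CCA scheme without setup for which the pyramid protocol with $n=\lambda$ is secure under each member of its weakest trust $W$, while an adversary wins under $W$ with probability 1.*

*Proof.* Take $\mu$ uniform, so that $\delta=2^{-\lambda}$. Theorem 6.1(1) makes $\Sigma_\mu$ IND-CCA. Proposition 4.1 gives security under each member of $W$, with a single negligible bound for all members. The adversary of Theorem 6.1(2) compromises exactly one key of each pair, so it respects $W$. ∎

By the uniqueness criterion of [1], $|W|=1$ when every minimal attack has one stopping assumption. Proposition 4.1 then gives soundness. Two stopping assumptions per minimal attack is therefore the first case that can fail.

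### 7.2 The Loss Is Optimal

Proposition 4.1 bounds the winning probability for every scheme in terms of $\varepsilon$. Its dependence on $|W|$ cannot be improved by any fixed power, even at a polynomial cost elsewhere.

**Corollary 7.2 (Optimal exponent).** *Assume C1–C5. For every $0<\gamma<1$ and polynomial $p\ge1$, there are a scheme and a protocol for which an adversary wins under $W$ with probability 1, although*

$$|W|^{1-\gamma}\;p(\lambda)\,\bigl(\varepsilon(p(\lambda))+2^{-\lambda}\bigr)\longrightarrow0 .$$

*For large $\lambda$, the sizes of the scheme, protocol, and adversary are bounded by a polynomial independent of $\gamma$ and $p$.*

*Proof.* Use the pyramid protocol and uniform $\mu$, with the least $n\ge2$ such that $2^{\gamma n}\ge\lambda p^3$. Then $|W|=2^n$ is polynomial, and $\varepsilon(p)\le2p^22^{-n}+\mathrm{negl}(\lambda)$. The displayed quantity is at most $2/\lambda+\mathrm{negl}(\lambda)$. Eventually $n\le\lambda$, which gives the size bound. ∎

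### 7.3 Exactly Which Trusts Are Sound

Any diffuse trust can support a pyramid. The pyramid needs a key for each bit and for its complement, although compromise is monotone. The minimality of the disjuncts supplies the complements.

**Theorem 7.3 (Criterion).** *Assume C1–C5. Let $(W_\lambda)$ be the weakest trusts of a polynomial-size family of key-distribution protocols. In the non-uniform model, the following are equivalent.*

1. *Every polynomial-size family of key-distribution protocols with weakest trusts $(W_\lambda)$ is secure under them with every IND-CCA scheme.*
2. *The family $(W_\lambda)$ is not diffuse.*

*The implication from 2 to 1 needs no assumption. If 2 fails, then 1 fails through an attack that succeeds with probability 1 for infinitely many $\lambda$.*

*Proof.* Proposition 4.4 gives one direction. For the other, we attach a pyramid without changing the weakest trust. Let $\Pi$ have weakest trust $W$, long-term keys $L=\{1,\dots,n\}$, and $R$ rules.

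*The extended protocol.* For each $i\in L$, add a copy of the rules of $\Pi$. The copy shares $L$, has fresh copies of the other keys, and has a fresh key $g_i$ in place of $s$. Delete $i$ from every list of premises in this copy. For $S\subseteq L$,

$$g_i\in\mathrm{cl}(S)\iff s\in\mathrm{cl}_\Pi(S\cup\{i\}).$$

Now add a pyramid with base keys $([i,i],1)=i$ and $([i,i],0)=g_i$. The resulting protocol $\Pi^+$ is acyclic and has $O(nR+n^2)$ rules.

*The weakest trust is unchanged.* By Lemma 5.1, the pyramid yields $s$ only if $i\in S$ and $g_i\in\mathrm{cl}(S)$ for some $i$. Then $s\in\mathrm{cl}_\Pi(S)$ already. By Lemma 3.2, $\Pi^+$ has weakest trust $W$.

*Each disjunct opens the required keys.* Identify $T\in W$ with its indicator string $x$, and compromise $S=L\setminus T$. If $x_i=0$, the open base key is $i$, which lies in $S$. If $x_i=1$, the open base key is $g_i$. Since $T$ is minimal, $T\setminus\{i\}$ is insufficient, so $g_i$ is derivable from $S$.

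*The attack.* Let $\mu$ witness diffuseness on an infinite set $\Lambda$. After discarding finitely many values, $n\ge2$ on $\Lambda$. Use $\Sigma_\mu$ for $\lambda\in\Lambda$ and the scheme of C1 elsewhere. This scheme is IND-CCA by Theorem 6.1(1).

For $\lambda\in\Lambda$, the adversary of Theorem 6.1(2) obtains the indicator string of some $T\in W$. It compromises $L\setminus T$, derives the open base keys, and recovers $s$. No key of $T$ is compromised, so it wins under $W$. ∎

For example, the trust "at most $r$ of the $n$ keys are compromised", with $r<n$, has $\binom nr$ disjuncts, which can be sampled almost uniformly. Under C1–C5, it is sound for all protocols in the class exactly when $\binom nr$ is polynomially bounded in $\lambda$.

## 8 Scope and Limitations

**The protocols.** We treat secrecy and long-term key assumptions for the class of Definition 3.1. Theorem 7.3 classifies trusts. An individual protocol may be secure under a diffuse trust, as the flat protocol is. A protocol of fixed size is always covered by Proposition 4.1. None of this contradicts the symbolic theorems of [1].

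**The scheme.** The scheme is designed to fail, and we claim no attack on a deployed one. It uses responders that accept long challenges. Our results do not settle the corresponding question for passive adversaries or for authenticated symmetric encryption.

**The assumptions.** The security proof is non-uniform and uses one subexponential assumption. The scheme and attack of Corollary 7.1 are uniform algorithms when the primitives are. In Theorem 7.3, the scheme depends on the sampler.

## 9 Related Work

**Computational soundness.** Abadi and Rogaway [4] proved soundness for acyclic encrypted expressions. Abadi and Warinschi [5] extended this approach to access policies enforced by encryption. Our dealer is a form of Yao's secret sharing for monotone circuits. Proposition 4.1 belongs to this line, and we claim no novelty for it.

**Adaptive compromise.** The difficulty is related to selective decommitment [6]. Panjwani [7] formulated it for graphs of encrypted keys. Jafargholi et al. [8] bound the loss by pebbling, including for Yao's secret sharing. Kamath, Klein, Pietrzak, and Walter [9] prove lower bounds for Panjwani's game against restricted classes of black-box reductions. Kamath, Klein, Pietrzak, and Wichs [10] prove a black-box loss exponential in the square root of the depth for Yao's garbling.

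The last two papers are the closest in their combinatorics. From them we take the idea of treating faulty ciphertexts as pebbles and detecting them with a random input. Their conclusions restrict reductions. Corollary 7.1 gives an efficient attack on a secure scheme.

**Selective opening.** Bellare et al. [13] separate standard security from a simulation-based notion of selective-opening security. Hofheinz and Rupp [11] separate IND-CCA from an indistinguishability-based notion, by opening correlated plaintexts under one key. Hofheinz, Rao, and Wichs [12] obtain a passive separation using a strong form of obfuscation. Here the plaintexts are independent keys and nested ciphertexts, and the test is run jointly by key holders who have no common setup.

**Tools.** Proving "the claim or a trapdoor" is due to Feige, Lapidot, and Shamir [18]. The version with a committed preimage follows Pass [19]. Deriving coins from the history comes from resettable protocols [20, 21]. Comparing two inputs with the same output follows Micali, Pass, and Rosen [22]. The keys $g_i$ resemble Berkowitz's monotone substitutes for negated variables [23].

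## 10 Conclusion

Either/or assumptions make the weakest trust unique. In key distribution with real encryption, they have a price that is linear in the number of disjuncts and, under C1–C5, unavoidable in the worst case. For these protocols, whenever the loop of [1] finishes in polynomially many queries, its answer is computationally sound, since it queries every disjunct. When the trust is diffuse, even a complete list of the minimal attacks does not certify the protocol.
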